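# An Exploitability Staircase for Well-Formed Imperfect-Recall Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kroer and Sandholm proved solution-quality bounds for a class of imperfect-recall abstractions called chance-relaxed skew well-formed (CRSWF). We show that the class has limits that no sharper bound can remove.

We give a zero-sum game with bounded payoffs in which a player's private state consists of $d$ dice totals modulo $m$. Fix $d$, let $m\to\infty$, and let the game have $H\gg m^2$ rounds. For each $k<d$, a CRSWF abstraction with $m^k$ information sets per round achieves exploitability $1-k/d$. One with $o(m^{k+1})$ per round contains no strategy with exploitability below $1-k/d-o(1)$. A fixed exploitability $\epsilon\in(0,1)$ therefore costs $\Theta(m^{\lceil(1-\epsilon)d\rceil})$ information sets per round, although plain rounding achieves it with a number independent of $m$.

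The proof rests on a general limit on how well a small Markov chain can follow a martingale, even when its state may depend on the entire history. We also apply the method to die-roll poker. With $H$ rounds of call-or-fold betting, a small constant exploitability costs $\Theta(H^{3/2})$ information sets within the class and $O(H)$ outside it.

## 1 Introduction

Large imperfect-information games are often solved by merging information sets into *buckets* and computing an equilibrium of the smaller game. In poker, the buckets of each round are usually formed afresh from the current hand, so the player forgets her earlier buckets [4, 13]. Such imperfect-recall abstractions are attractive because their size need not grow quickly with the number of rounds.

Lanctot et al. [11] gave regret bounds for imperfect-recall abstractions that are *skew well-formed*. Kroer and Sandholm [7], building on their perfect-recall results [6], enlarged this class to the CRSWF abstractions and proved bounds that do not depend on the solver. They later placed these results in a broader framework [8]. These papers bound the loss of a given abstraction, and [7] also shows that minimizing the bound is NP-hard. They do not determine how large a CRSWF abstraction must be before it contains a good strategy.

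We answer that question, up to constant factors, for two dice games. Our lower bounds concern the true exploitability of the best strategy in the abstraction. They therefore apply to every solver and to every future error bound for the class.

The first game has $H$ rounds and a private state of $d$ counters modulo $m$. For fixed $d$, large $m$ and $H\gg m^2$, the best exploitability is a step function of the logarithm of the size (Theorem 2). It equals $1-k/d$, up to $o(1)$, throughout the range from $m^k$ to $o(m^{k+1})$ buckets per round. Thus it is asymptotically optimal to store some counters exactly and ignore the others. For a fixed target below $1/d$, lossy abstraction saves only a constant factor over storing the exact state. Rounding the counters reaches any positive target with a constant number of buckets per round, and it violates just one of the two CRSWF conditions.

With fair dice, that condition forces the buckets to form a Markov chain. This is the lumpability property of Kemeny and Snell [5]. In Markov decision processes it is well known that preserving transitions can require finer abstractions than preserving values [12]. Our results quantify this cost when a constant loss is allowed.

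The closest lower bounds we know are for the streaming coin problem. Braverman, Garg and Woodruff [1] showed that computing the majority of $n$ random bits with small constant error takes $\Omega(\log n)$ bits of memory, and proved a direct-sum version; see also [3]. Braverman, Garg and Zamir [2] found a threshold at bias $n^{-1/3}$, and the same exponent appears in our Proposition 2. These results concern machines whose next state is computed from the current state and the new input. A bucket may depend on the whole history, which can be exponentially more economical (Section 2.2). We use a different method, the contact-set argument behind the parabolic Alexandrov–Bakelman–Pucci estimate of Krylov [9] and its discrete form by Kuo and Trudinger [10]. It gives an inequality for general bounded martingales (Theorem 1) that is precise enough to determine the height of each step.

Finally, we consider many-round versions of die-roll poker, the benchmark used in [7, 11]. Suppose that the stakes and the number of betting sequences reaching a showdown are bounded. Then a player who acts in every round and has $o(H^{3/2})$ CRSWF buckets does asymptotically no better than one who never looks at her dice (Theorem 3). For call-or-fold betting this threshold is tight (Theorem 4).

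## 2 Games, abstractions and bucket processes

Let $\Gamma$ be a finite two-player zero-sum extensive-form game with perfect recall. An *abstraction* $\Gamma'$ merges information sets that have the same player and the same actions into buckets. Its *size* is the number of buckets of Player 1.

The *exploitability* of a behavioral strategy of Player 1 is the value of $\Gamma$ minus the strategy's payoff against a best response in $\Gamma$. The exploitability of $\Gamma'$ is the least exploitability of a strategy available in $\Gamma'$. In an $\epsilon$-Nash equilibrium, Player 1's strategy has exploitability at most $2\epsilon$.

Norms are Euclidean. We write $C$ for absolute constants and $C_d$ for constants depending only on $d$. Their values may change from line to line.

### 2.1 CRSWF abstractions

Let $Z_I$ be the set of leaves below an information set $I$.

**Definition 1** ([7]). An abstraction is *CRSWF* if, for any two information sets $I,\breve I$ in one bucket, there is a bijection $\phi:Z_I\to Z_{\breve I}$ such that for every $z\in Z_I$:

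1. The other player has the same sequence of bucket–action pairs on the paths to $z$ and to $\phi(z)$.
2. The acting player has the same sequence of bucket–action pairs from $I$ to $z$ as from $\breve I$ to $\phi(z)$.

The bounds of [7] are stated in terms of *reward errors* and *chance errors*, which compare the payoffs and chance probabilities at $z$ and $\phi(z)$. Our lower bounds use only the two conditions, so they hold whatever these errors are. In particular, they cover skew well-formed abstractions.

By Condition 2, merged information sets have the same maximum number of remaining moves for the acting player.

### 2.2 Bucket processes

Consider a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. In our applications, $\mathcal F_t$ is everything Player 1 has seen when she first acts in round $t$.

**Definition 2.** A *bucket process* is a sequence $B_0,\dots,B_T$ in which $B_t$ is $\mathcal F_t$-measurable and takes values in a finite set $\mathcal B_t$. The sets $\mathcal B_t$ are disjoint. The *size* of the process is $\sum_{t<T}|\mathcal B_t|$, and its *defect* is
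$$
\eta=\sum_{t<T}\ \min_{P_t}\ \mathbb E\, d_{\rm TV}\big(\mathrm{Law}(B_{t+1}\mid\mathcal F_t),\,P_t(B_t,\cdot)\big),
$$
where $P_t$ ranges over stochastic matrices from $\mathcal B_t$ to $\mathcal B_{t+1}$. The process is *Markov* if $\eta=0$.

In a Markov bucket process, $\mathbb E[y(B_T)\mid\mathcal F_t]$ is a function of $B_t$ for every function $y$.

The next bucket need not be computable from the current bucket and the next roll. For example, suppose a player wins when the second half of her $T$ rolls repeats the first half. Recording whether a mismatch has occurred gives a Markov bucket process with at most two states per round. A machine that reads each roll once needs $6^{T/2}$ states to maintain this record.

## 3 Small Markov bucket processes follow few directions

We first bound the number of rounds in which a martingale with few states can move in many directions at once. Let $s_j(A)$ denote the $j$th largest singular value of a matrix $A$.

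**Proposition 1.** *Let $(B_t)$ be a Markov bucket process of size $N$, and let $M_t=x(B_t)$ be a martingale in the unit ball of $\mathbb R^D$. Let $Y_{t+1}$ be any $\mathcal F_{t+1}$-measurable vector in that ball, and put*
$$
A_t=\mathbb E\big[Y_{t+1}(M_{t+1}-M_t)^{\top}\mid\mathcal F_t\big].
$$
*Then for $1\le j\le D$ and $\delta>0$,*
$$
\mathbb E\,\#\{t<T: s_j(A_t)\ge\delta\}\le C_D\,(N/\delta^{j})^{1/(j+1)}.
$$

*Proof.* Discard the states of probability zero. For $b\in\mathcal B_t$ with $t<T$, write $\mathbb E_b$ for expectation given $B_t=b$, and put $\Delta=M_{t+1}-M_t$.

Call $b$ *active* if, with positive probability, $B_t=b$ and $s_j(A_t)\ge\delta$. For each active $b$, fix one such value $A$ of $A_t$. Let $\Pi_b$ be the orthogonal projection onto the span of its first $j$ right singular vectors. By the Markov property, the law of $\Delta$ given $\mathcal F_t$ depends only on $B_t$. Since $\|Y_{t+1}\|\le1$, every $v\in\mathbb R^D$ satisfies
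$$
\delta\|\Pi_bv\|\le\|Av\|\le\mathbb E_b|v\cdot\Delta|. \tag{1}
$$

For $b\in\mathcal B_t$, let $U(b)$ be the expected number of active states among $B_t,\dots,B_{T-1}$, given $B_t=b$. Thus $U=0$ on $\mathcal B_T$. It suffices to bound $\mu=\max_bU(b)$, and we may assume $\mu>0$. For $p\in\mathbb R^D$, define
$$
h_p(b)=U(b)+p\cdot x(b),\qquad g_t(p)=\max_{b\in\mathcal B_t}h_p(b).
$$
The Markov and martingale properties give
$$
h_p(b)=\mathbf 1[b\text{ is active}]+\mathbb E_b\,h_p(B_{t+1}). \tag{2}
$$
For active $b\in\mathcal B_t$, define the *contact set* $K_b=\{p:h_p(b)\ge g_{t+1}(p)\}$.

We claim that the contact sets cover the ball $\Omega=\{p:\|p\|\le\mu/4\}$ many times. By (2), $g_t(p)\le g_{t+1}(p)+1$. If $g_t(p)>g_{t+1}(p)$, then a maximizing state $b\in\mathcal B_t$ is active, again by (2), and $p\in K_b$. Hence
$$
g_t(p)-g_{t+1}(p)\le\#\{b\in\mathcal B_t\text{ active}:p\in K_b\}.
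$$
Let $U$ attain its maximum in $\mathcal B_{t_0}$. For $p\in\Omega$ we have $g_{t_0}(p)\ge3\mu/4$ and $g_T(p)\le\mu/4$. Summing over $t_0\le t<T$ shows that $p$ lies in at least $\mu/2$ contact sets.

Next we show that each contact set is thin. For $p\in K_b$, the random variable $R_p=h_p(b)-h_p(B_{t+1})$ is nonnegative, and $\mathbb E_bR_p=1$ by (2). For $p,q\in K_b$ we have $(p-q)\cdot\Delta=R_q-R_p$. So (1) gives
$$
\|\Pi_b(p-q)\|\le2/\delta .
$$
Thus $K_b\cap\Omega$ lies in the product of a $j$-dimensional ball of radius $2/\delta$ and a $(D-j)$-dimensional ball of radius $\mu/4$.

There are at most $N$ active states, so
$$
\frac\mu2\,\mathrm{vol}(\Omega)\le\sum_{b\text{ active}}\mathrm{vol}(K_b\cap\Omega)\le C_D\,N\delta^{-j}\mu^{D-j}.
$$
This gives $\mu^{j+1}\le C_DN\delta^{-j}$. ∎

We can now prove the general lower bound. For a covariance matrix $Q$, let $\Lambda_k(Q)$ be the sum of its eigenvalues other than the $k$ largest.

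**Theorem 1.** *Let $X_0,\dots,X_T$ be a martingale in the unit ball of $\mathbb R^D$ whose increments have norm at most $\rho$, where $T\rho^2\ge1$. Let $Q_t$ be the covariance of $X_{t+1}-X_t$ given $\mathcal F_t$. Let $(B_t)$ be a bucket process of size $wT$ and defect $\eta$. For every integer $0\le k<D$ and every function $y$ from $\mathcal B_T$ to the unit ball,*
$$
\mathbb E\|y(B_T)-X_T\|^2\ \ge\ \sum_{t<T}\mathbb E\,\Lambda_k(Q_t)-C_D\,T\rho^2\,(w\rho^{k+1})^{1/(2k+3)}-4\eta .
$$

*Proof.* Appendix A reduces the statement to the case $\eta=0$, which we now assume. Then $M_t=\mathbb E[y(B_T)\mid\mathcal F_t]$ is a function of $B_t$. Write $\Delta M_t=M_{t+1}-M_t$ and $\Delta X_t=X_{t+1}-X_t$. Martingale increments are orthogonal, so
$$
\mathbb E\|M_T-X_T\|^2\ge\sum_{t<T}\mathbb E\|\Delta M_t-\Delta X_t\|^2. \tag{3}
$$
Set $\gamma=(w\rho^{k+1})^{1/(2k+3)}$, and define $A_t$ as in Proposition 1 with $Y_{t+1}=\Delta X_t/\rho$.

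Suppose that $s_{k+1}(A_t)<\gamma\rho$. Let $v_{k+1},\dots,v_D$ be the last $D-k$ left singular vectors of $A_t$. Each satisfies
$$
\big|\mathbb E[(v_i\cdot\Delta X_t)(v_i\cdot\Delta M_t)\mid\mathcal F_t]\big|=\rho\,|v_i^\top A_tv_i|\le\gamma\rho^2 .
$$
Projecting onto these orthonormal vectors gives
$$
\mathbb E\big[\|\Delta M_t-\Delta X_t\|^2\mid\mathcal F_t\big]\ge\sum_{i>k}\big(v_i^\top Q_tv_i-2\gamma\rho^2\big)\ge\Lambda_k(Q_t)-2D\gamma\rho^2 .
$$
The last step uses Ky Fan's principle: the trace of $Q_t$ on a subspace of dimension $D-k$ is at least the sum of its $D-k$ smallest eigenvalues.

In the remaining rounds, the conditional expectation is at least $0\ge\Lambda_k(Q_t)-\rho^2$. By Proposition 1 and $1/(\rho T)\le\rho$, the expected number of these rounds is at most
$$
C_D\Big(\frac{wT}{(\gamma\rho)^{k+1}}\Big)^{\frac1{k+2}}
=C_DT\Big(\frac{w}{(\gamma\rho T)^{k+1}}\Big)^{\frac1{k+2}}
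\le C_DT\Big(\frac{w\rho^{k+1}}{\gamma^{k+1}}\Big)^{\frac1{k+2}}=C_DT\gamma .
$$
Substituting both cases into (3) proves the theorem. ∎

Informally, following $k+1$ directions takes about $\rho^{-(k+1)}$ states per round, even if the final estimate only needs to be coarse. This is the number of points in a grid fine enough to register single steps.

In one dimension, Proposition 1 also bounds correlations. We use this form for poker.

**Proposition 2.** *Let $(B_t)$ be a Markov bucket process of size $N$, with $\mathcal F_0$ trivial. Let $(G_t)$ be a real martingale with increments of absolute value at most $\rho$. For every $y:\mathcal B_T\to[0,1]$,*
$$
|\mathrm{Cov}(y(B_T),G_T)|\le C\rho N^{1/3}.
$$

*Proof.* Take $M_t=\mathbb E[y(B_T)\mid\mathcal F_t]$ and $Y_{t+1}=(G_{t+1}-G_t)/\rho$. The covariance equals $\rho\sum_t\mathbb EA_t$.

Let $n(\delta)=\mathbb E\,\#\{t:|A_t|\ge\delta\}$. Proposition 1 gives $n(\delta)\le C\sqrt{N/\delta}$. We also have $n(\delta)\le\delta^{-2}$, because $\sum_t\mathbb EA_t^2\le\sum_t\mathbb E(M_{t+1}-M_t)^2\le1$. Using the first bound for $\delta\le N^{-1/3}$ and the second otherwise,
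$$
\sum_t\mathbb E|A_t|=\int_0^\infty n(\delta)\,d\delta\le CN^{1/3}. \qquad∎
$$

## 4 Abstraction size and exploitability

The *wheel game* has parameters $d\ge1$, $m\ge2$ and $H\ge1$. Each player owns $d$ wheels with $m$ equally spaced positions, all starting at position $0$. Nature secretly draws $\tau$ uniformly from $\{1,\dots,H\}$, and $\tau$ rounds are played.

In a round, each player privately rolls one fair six-sided die per wheel and advances the wheel by that amount. She then privately declares, for each wheel, either "pass" or a position. Only the declarations of round $\tau$ count. A pass scores $0$, and a position at angle $\alpha$ from the true one scores $2\cos\alpha-1$. A player's score is the average over her wheels. Player 1 receives her score minus Player 2's, so payoffs lie in $[-4,4]$.

Naming every position correctly scores $1$. The exploitability of a strategy is therefore $1$ minus its expected score. Neither player affects the other's score, so every Nash equilibrium of an abstraction attains that abstraction's exploitability.

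**Theorem 2.** *In the wheel game:*

**(a)** *For $0\le k\le d$, some CRSWF abstraction of size at most $Hm^k$ has exploitability at most $1-k/d$.*

**(b)** *For $0\le k<d$, every CRSWF abstraction of size $N$ has exploitability at least*
$$
1-\frac kd-C_d\left[\Big(\frac{N}{Hm^{k+1}}\Big)^{1/(4k+6)}+\frac m{\sqrt H}\right].
$$

**(c)** *For every integer $r\ge1$, some abstraction of size at most $Hr^d$ has exploitability at most $4\pi^2/r^2$. It admits bijections that satisfy Condition 1, with no chance error and reward error at most $4\pi/r$.*

*Consequently, fix $d$ and $\epsilon\in[0,1)$, and let $m\to\infty$ with $H/m^2\to\infty$. The smallest CRSWF abstraction with exploitability at most $\epsilon$ has size*
$$
\Theta\big(H\,m^{\lceil(1-\epsilon)d\rceil}\big).
$$

*Proof.* **(a)** Leave Player 2 unabstracted. Let Player 1's bucket record the round and the positions of her first $k$ wheels. For merged $I,\breve I$, let $\phi$ replace her past rolls and declarations in $I$ by those in $\breve I$, and change nothing else. Both conditions hold. Naming those $k$ positions and passing on the other wheels scores $k/d$.

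**(c)** Divide each wheel into $r$ arcs of angle $2\pi/r$. Let the bucket record the round and the current arc of each wheel. Naming any position in the correct arc loses at most $2-2\cos\alpha\le\alpha^2\le4\pi^2/r^2$ per wheel. The bijection from (a) satisfies Condition 1 and preserves chance probabilities. It moves each final position by an angle of at most $2\pi/r$, so it changes the payoff by at most $4\pi/r$.

**(b)** Fix a CRSWF abstraction and a strategy in it. Generate Player 1's rolls and declarations for all $H$ rounds, independently of $\tau$. Let $\mathcal F_t$ be generated by her rolls through round $t$ and her declarations before round $t$. Let $B_t$ be her bucket in round $t$.

*The buckets are Markov.* From round $t$, the maximum number of her remaining moves is $H-t+1$. So only information sets from the same round can be merged.

Consider an information set $I$ in round $t<H$, an action $a$, and a bucket $b'$ of round $t+1$. Let $n(I,a,b')$ count those of the $6^d$ next rolls that lead from $(I,a)$ into $b'$. All her information sets in round $t+1$ have the same number $c_t>0$ of leaves below them. Thus exactly $c_t\,n(I,a,b')$ leaves of $Z_I$ have action $a$ followed by bucket $b'$.

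By Condition 2, this count is the same for all $I$ in one bucket. The probability of choosing $a$ also depends only on the bucket, and the rolls are uniform. Hence the law of $B_{t+1}$ given $\mathcal F_t$ depends only on $B_t$, and the defect $\eta$ is zero. We keep $\eta$ in the calculation below for use in Proposition 3.

*The loss is a squared error.* Put $\omega=e^{2\pi i/m}$, and let $S_t^j$ be the position of wheel $j$ in round $t$. Encode a pass as $0\in\mathbb C$ and a declared position $s$ as $\omega^s$. A declaration $a\in\mathbb C^d$ in round $\tau$ then has
$$
1-\text{score}=\frac1d\sum_{j=1}^d\big|a_j-\omega^{S_\tau^j}\big|^2 .
$$
Let $y(B_\tau)$ be the mean of $a/\sqrt d$ under the strategy at $B_\tau$. It lies in the unit ball of $\mathbb C^d=\mathbb R^{2d}$.

Let $\xi$ be a die roll and put $\lambda=\mathbb E\,\omega^\xi$. Fix an integer $\kappa\ge1$, put $W=\kappa m^2$, and fix $\tau>W$. For $\tau-W\le t\le\tau$, define
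$$
X_t=d^{-1/2}\big(\lambda^{\tau-t}\omega^{S_t^j}\big)_{j=1}^d .
$$
This is a martingale in the unit ball. By convexity, the expected loss when round $\tau$ is scored is at least $\mathbb E\|y(B_\tau)-X_\tau\|^2$.

*Applying Theorem 1.* The $j$th coordinate of $X_{t+1}-X_t$ is
$$
d^{-1/2}\lambda^{\tau-t-1}\omega^{S_t^j}(\omega^{\xi}-\lambda),
$$
where $\xi$ is the new roll for that wheel. Two rolls differ by at most $5$, so the increment has norm at most $\rho=10\pi/m$. Note that $W\rho^2=100\pi^2\kappa\ge1$.

Given $\mathcal F_t$, the $d$ complex coordinates of the increment are independent. Hence $Q_t$ is block diagonal, with $d$ blocks that each have trace
$$
v_t=|\lambda|^{2(\tau-t-1)}(1-|\lambda|^2)/d .
$$
Every eigenvalue is at most $v_t$, so $\Lambda_k(Q_t)\ge(d-k)v_t$. Summing over the window gives
$$
\sum_{t=\tau-W}^{\tau-1}\Lambda_k(Q_t)\ge(1-k/d)(1-|\lambda|^{2W}).
$$
Two independent rolls $\xi,\xi'$ differ by exactly one with probability $10/36$, so
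$$
1-|\lambda|^2=\mathbb E\Big[1-\cos\frac{2\pi(\xi-\xi')}m\Big]\ge\frac{10}{36}\cdot2\sin^2\frac\pi m\ge\frac2{m^2}.
$$
In particular, $|\lambda|^{2W}\le e^{-2\kappa}\le1/\kappa$.

Let $w_\tau W$ and $\eta_\tau$ be the size and defect of $B_{\tau-W},\dots,B_\tau$. By Theorem 1, the expected loss in round $\tau$ is at least
$$
1-\frac kd-\frac1\kappa-C_d\,\kappa\Big(\frac{w_\tau}{m^{k+1}}\Big)^{1/(2k+3)}-4\eta_\tau .
$$

*Averaging over $\tau$.* Each round is counted in at most $W$ windows, so $\sum_\tau w_\tau\le N$ and $\sum_\tau\eta_\tau\le W\eta$. The rounds $\tau\le W$ have nonnegative loss and total probability at most $W/H$. By concavity, the exploitability is at least
$$
1-\frac kd-\frac1\kappa-C_d\,\kappa\theta,\qquad\text{where }\ \theta=\Big(\frac N{Hm^{k+1}}\Big)^{1/(2k+3)}+\frac{(1+\eta)m^2}H .
$$
If $\theta\le1$, choose $\kappa=\lceil\theta^{-1/2}\rceil$. This gives the lower bound
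$$
1-k/d-C_d\sqrt\theta, \tag{4}
$$
which holds trivially when $\theta>1$. Setting $\eta=0$ proves (b).

For the final statement, put $k=\lceil(1-\epsilon)d\rceil$. Then $1-k/d\le\epsilon<1-(k-1)/d$. Apply (a) with $k$ and (b) with $k-1$. ∎

One might hope to escape the lower bound by requiring the buckets to be only approximately Markov. The next result identifies the order of the defect that is needed.

**Proposition 3.** *Consider arbitrary abstractions of the wheel game that merge only within rounds.*

**(a)** *Fix $0\le k<d$ and let $H/m^2\to\infty$. If the abstraction has size $o(Hm^{k+1})$, then every strategy whose bucket process has defect $o(H/m^2)$ has exploitability at least $1-k/d-o(1)$.*

**(b)** *For every integer $1\le r\le m$, some abstraction of size at most $Hr^d$ contains a strategy with defect at most $r^2H/m^2$ and exploitability at most $C/r^2$.*

*Proof.* Part (a) follows from (4), whose derivation used the CRSWF conditions only to exclude merges across rounds.

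For (b), record the arcs of Theorem 2(c) in round $1$, and refresh the record every $\lceil m^2/r^2\rceil$ rounds. The bucket consists of the round and the latest record. Each refresh adds at most $1$ to the defect, and the other rounds add nothing.

When $u$ rounds have passed since the latest record, name a fixed position of the recorded arc, advanced by $\lfloor3.5u\rfloor$. A die has variance below $3$, and $u\le m^2/r^2$. The mean squared angular error is therefore at most
$$
2(2\pi/r)^2+2(2\pi/m)^2(3u+1)\le C/r^2. \qquad∎
$$

So when $H\gg m^2$, beating the staircase by a constant requires a defect that tends to infinity. Payoffs are bounded, so an error bound that charges a fixed multiple of the defect is vacuous for such abstractions.

## 5 Die-roll poker

The players of the wheel game do not interact. We now turn to games in which they do.

In an *$H$-round die-roll poker game*, each round begins with each player privately rolling one fair die. Betting follows, under any finite rules that do not depend on the dice and that give Player 1 a move in every round. Bets are public. We also allow simultaneous bets, modeled by letting Player 1 move first and hiding her move until Player 2 has moved.

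A fold ends the game with a payoff determined by the bets. Otherwise the bets form a *showdown line* $\ell$ with a stake $P_\ell\ge0$. Player 1 then receives $P_\ell\,\mathrm{sgn}(S-S')$, where $S$ and $S'$ are the two players' totals after $H$ rounds. A strategy is *blind* if it depends only on the bets.

**Theorem 3.** *Consider a CRSWF abstraction of such a game. Let $N_\ell$ be the number of Player 1's buckets that contain an information set on the showdown line $\ell$. For every strategy $\sigma$ of Player 1 in the abstraction, there is a blind strategy $\bar\sigma$ in the original game such that, against every strategy of Player 2, their expected payoffs differ by at most*
$$
C\sum_\ell P_\ell\,\big(N_\ell/H^{3/2}\big)^{1/3}.
$$

*Proof.* For a betting history $h$, let $q_h$ be the product of the probabilities that $\sigma$ gives to Player 1's actions in $h$. This is a function of her dice. Let $\bar\sigma$ choose $a$ at $h$ with probability $\mathbb Eq_{ha}/\mathbb Eq_h$, and arbitrarily if the denominator is zero. Its product along $h$ is $\mathbb Eq_h$.

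Fix a strategy of Player 2, with corresponding products $q'_h$. The two players' dice are independent, so lines ending in a fold contribute equally under $\sigma$ and $\bar\sigma$. A showdown line contributes a difference of
$$
P_\ell\,\mathrm{Cov}(q_\ell,g_\ell(S)),\qquad\text{where }\ g_\ell(s)=\mathbb E[q'_\ell\,\mathrm{sgn}(s-S')].
$$
By the local limit theorem,
$$
|g_\ell(s+1)-g_\ell(s)|\le2\max_j\Pr[S'=j]\le C/\sqrt H .
$$

Fix $\ell$ and let Player 2 follow it. Let $B_0$ be a start state. For $1\le t\le H$, let $B_t$ be Player 1's first bucket in round $t$ if she has followed $\ell$ so far, and a dead state otherwise. Her dice are rolled to the end in either case. Let $\mathcal F_t$ be generated by her first $t$ rolls and her choices before round $t$, up to her first departure from $\ell$.

The maximum number of her remaining moves strictly decreases along $\ell$, so no bucket occurs in two rounds of $\ell$. The process therefore has size at most $N_\ell+H+1\le3N_\ell$.

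To see that it is Markov, take merged information sets $I,\breve I$ at the same point of $\ell$. The bijection $\phi$ preserves both players' later actions. It therefore restricts to a bijection between the leaves that follow $\ell$. These leaves are indexed by Player 2's dice and Player 1's future dice, which are uniform. By Condition 2, her sequence of future buckets along $\ell$ has the same law from $I$ as from $\breve I$. Her action probabilities are functions of these buckets, which proves the Markov property.

The same argument shows that, given $\mathcal F_H$, the probability that she follows $\ell$ to the end is a function $y(B_H)$. Hence
$$
\mathrm{Cov}(q_\ell,g_\ell(S))=\mathrm{Cov}(y(B_H),g_\ell(S)).
$$
The martingale $G_t=\mathbb E[g_\ell(S)\mid\mathcal F_t]$ has increments at most $5C/\sqrt H$ in absolute value. Apply Proposition 2 and sum over $\ell$. ∎

To show that the threshold $H^{3/2}$ is tight, consider *call-or-fold* betting. Each player antes one chip. In every round the players simultaneously either fold or call, and a call adds $1/H$ of a chip to the pot. A player who folds alone loses her contribution. If both fold, the payoff is $0$. There is one showdown line, with stake $2$. The game is symmetric, so its value is $0$.

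**Theorem 4.** *There is an $\epsilon_0>0$ such that the following holds for call-or-fold betting, for every fixed $\epsilon\in(0,\epsilon_0)$ and $H\to\infty$. The smallest CRSWF abstraction with exploitability at most $\epsilon$ has size $\Theta(H^{3/2})$. Without the CRSWF requirement, size $O(H)$ suffices.*

*Proof.* We first show that blind strategies are exploitable. Such a strategy chooses a folding round, possibly "never", independently of the dice. Let $f$ be the probability that it plans to fold. By always calling, Player 2 earns at least $f$.

Player 2 has a second option. He folds in round $\lceil H/2\rceil$ if the conditional mean of $\mathrm{sgn}(S'-S)$ given his dice is at most $-7/8$, and otherwise always calls. By the central limit theorem, this event has probability bounded away from zero for large $H$. On this event, folding loses at most $3/2$, whereas a showdown loses at least $7/4$ in expectation. So he earns at least some constant $c_0\in(0,1]$ against a player who never folds, and at least $(1-f)c_0-2f$ against the blind strategy.

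One of the two options earns at least $\epsilon_0=c_0/4$. By Theorem 3, a CRSWF abstraction of size $N$ has exploitability at least $\epsilon_0-C(N/H^{3/2})^{1/3}$. This proves the lower bound.

For the upper bounds, let $S_t$ be Player 1's total after round $t$. Against any opponent, her expected payoff depends on her strategy only through the numbers
$$
\alpha_t(s)=\Pr[S_t=s\text{ and she calls in rounds }1,\dots,t],
$$
computed against an opponent who always calls. Define the *reduction* of a strategy as follows. In round $t$ with total $s$, it calls with the original conditional probability of calling, given $S_t=s$ and no earlier fold. If this event has probability zero, it calls. Each roll is independent of the past, so induction on $t$ shows that reduction preserves every $\alpha_t(s)$. Hence some optimal strategy depends only on $(t,S_t)$.

Let the bucket be $(t,S_t)$ as long as $|S_u-3.5u|\le K\sqrt H$ for all $u\le t$. After this fails, use a single overflow bucket in each remaining round. The bijection that changes only Player 1's past rolls satisfies both CRSWF conditions. The size is $O(KH^{3/2})$. By Kolmogorov's inequality, overflow has probability at most $3/K^2$. Payoffs lie in $[-2,2]$, so the exploitability is at most $12/K^2$. Take $K=\sqrt{12/\epsilon}$.

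Finally, call round $H$ and the multiples of $\lceil\epsilon H\rceil$ *checkpoints*. Modify an optimal strategy by postponing each fold to the first checkpoint at or after it. This lowers the payoff by at most $\epsilon$ on every play. The reduction of the modified strategy always calls outside checkpoints. It therefore needs one bucket in each other round, and at most $5H+1$ buckets at each of the at most $1+1/\epsilon$ checkpoints. The total is $O(H/\epsilon)$. ∎

## 6 Discussion

The error terms of [7] can be refined without affecting any of our lower bounds. In the wheel game the obstruction is Condition 2, which requires each bucket to predict the later buckets exactly. A guarantee that covers the small and accurate abstractions of that game must drop this condition. By Proposition 3, it cannot simply replace the condition with a fixed price on the total-variation error in each round.

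Our results have three limitations. They are asymptotic in the number of rounds, so they give no numerical conclusion for two-round die-roll poker or for Texas Hold'em. They concern merging information sets, and do not cover abstractions that also remove actions or decision points. Finally, the sum in Theorem 3 is useful only when there are few showdown lines. With raises allowed in every round, each line still obeys the covariance bound, but we have not obtained an exploitability bound for that game.

## Appendix A: Proof of Theorem 1 for positive defect

Let $P_t$ attain the minima in Definition 2. We construct a process $\tilde B_t\in\mathcal B_t$, starting from $\tilde B_0=B_0$ and using fresh randomness at each step.

If $\tilde B_t=B_t$, take a maximal coupling of $\mathrm{Law}(B_{t+1}\mid\mathcal F_t)$ and $P_t(B_t,\cdot)$. Draw $\tilde B_{t+1}$ from this coupling, conditionally on the realized $B_{t+1}$. If $\tilde B_t\ne B_t$, draw $\tilde B_{t+1}$ independently from $P_t(\tilde B_t,\cdot)$.

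Let $\tilde{\mathcal F}_t$ be generated by $\mathcal F_t$ and $\tilde B_0,\dots,\tilde B_t$. Given $\mathcal F_t$, these added variables are independent of $\mathcal F_T$. So $(X_t)$ remains a martingale in the new filtration, with the same covariances $Q_t$. In both cases above, the law of $\tilde B_{t+1}$ given $\tilde{\mathcal F}_t$ is $P_t(\tilde B_t,\cdot)$. Thus $(\tilde B_t)$ is a Markov bucket process of the same size. Moreover,
$$
\Pr[\tilde B_T\ne B_T]\le\sum_{t<T}\Pr[\tilde B_t=B_t,\ \tilde B_{t+1}\ne B_{t+1}]\le\eta .
$$
Squared distances within the unit ball lie in $[0,4]$, so
$$
\mathbb E\|y(B_T)-X_T\|^2\ge\mathbb E\|y(\tilde B_T)-X_T\|^2-4\eta .
$$
Applying the case of zero defect to $(\tilde B_t)$ completes the proof. ∎
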